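\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{{\bf Planar 3-dimensional transportation problems\\ with Monge-like margins}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given three nonnegative matrices, the margins, the planar 3-dimensional
transportation problem P3TP asks for a nonnegative 3-dimensional array that has
these matrices as its line sums. For all-ones margins, its integer solutions are
the planar 3-dimensional assignments. In general the P3TP is as hard as linear
programming.

We solve the feasibility problem for consistent margins that are log-Monge,
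that is, whose $2\times2$ minors are all nonpositive. A real solution exists if
and only if one explicit inequality holds for each way of cutting the three
index ranges into an initial and a final part. The criterion can be tested with
a linear number of arithmetic operations, and it determines which cells can be
positive. If it holds for integer log-Monge margins with total $N$, then the
$\lambda$-fold margins have an integer solution for every integer
$\lambda\ge4N^8$; the case $\lambda=1$ is not settled here.

The result is one half of a dichotomy. Of the eight ways to prescribe the signs
of the $2\times2$ minors of the three margins, four are equivalent to the
log-Monge case. Each of the other four can simulate every instance of the P3TP.
As an application we characterize when three reverse regular bivariate
distributions are the marginals of one trivariate distribution.
\end{abstract}

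\section{Introduction}\label{sec:intro}

Let $[n]=\{1,\ldots,n\}$ and $[0]=\emptyset$. The classical transportation
problem deals with nonnegative matrices that have prescribed row and column sums.
In three dimensions one may prescribe either the sums over planes or the sums
over lines. The first choice gives the axial and the second the planar
3-dimensional transportation problem.

Let nonnegative matrices $A=(a_{ij})$, $B=(b_{ik})$ and $D=(d_{jk})$ be given,
where $i\in[n_1]$, $j\in[n_2]$ and $k\in[n_3]$. We call them the {\em margins}.
The {\em planar 3-dimensional transportation problem\/} P3TP asks for a real
array $x=(x_{ijk})$ such that, for all $i,j,k$,
\begin{equation}\label{eq:p3tp}
\sum_{k}x_{ijk}=a_{ij},\qquad \sum_{j}x_{ijk}=b_{ik},\qquad
\sum_{i}x_{ijk}=d_{jk},\qquad x_{ijk}\ge0 .
\end{equation}
If all margins are $n\times n$ all-ones matrices, the integer solutions are the
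Latin squares, and minimizing a linear cost over them is the planar 3-dimensional
assignment problem P3AP. General 0-1 margins describe class-teacher timetables
and decompositions of tripartite graphs into triangles.

The classical and the axial problem are feasible as soon as the prescribed totals
agree. For the P3TP already feasibility is difficult. Deciding whether an integer
solution exists is NP-complete~\cite{IJ94}. De Loera and Onn~\cite{DO06} showed
that every rational polytope is the solution set of some instance, up to
erasing coordinates. Explicit feasibility conditions have been sought since the
1960s. Mor\'avek and Vlach~\cite{MV67} gave necessary inequalities indexed by
subsets of the index ranges. These and several further conditions are not
sufficient, see the survey by Vlach~\cite{V86}. In probability theory the same
question is known as the compatibility problem for three bivariate
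distributions~\cite{DKQ08,J97}.
\smallskip

{\bf Well solvable special cases.}
If $n_3=2$, the P3TP is a network flow problem. Margins that are close to product
form are feasible whenever their row and column sums agree~\cite{GKZ20}. For
Latin fillings of Young diagrams, a related problem with 0-1 data, Chow et
al.~\cite{CF03} conjectured a criterion in terms of explicit inequalities;
see~\cite{AB23,AKW25,CT24} for work on it.

The standard source of well solvable cases is the Monge property. A matrix
$M=(m_{ij})$ is a {\em Monge matrix\/} if
$m_{ij}+m_{i'j'}\le m_{ij'}+m_{i'j}$ for all $i<i'$ and $j<j'$. For Monge costs
the northwest corner rule solves the classical problem~\cite{H63}, and this
extends to the axial problem~\cite{BB95,BKR96}. \'Custi\'c, Klinz and
Woeginger~\cite{CKW14} asked whether Monge properties also help in the planar
case. For costs their answer is largely negative. The P3AP remains NP-hard if all
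layers of the cost array are Monge matrices, and their polynomial algorithm needs
a fixed number of layers. The obstacle is that adding an array of the form
$f_{ij}+g_{ik}+h_{jk}$ shifts the cost of all solutions by the same amount, while
it can turn arbitrary layers into Monge matrices.

We show that the planar problem does have a Monge theorem. The property has to be
imposed on the margins instead of the costs, and in multiplicative form.

\begin{definition}
A nonnegative matrix $M$ is {\em log-Monge\/} if
\begin{equation}\label{eq:logmonge}
m_{ij}\,m_{i'j'}\le m_{ij'}\,m_{i'j}\qquad\text{for all } i<i',\ j<j'.
\end{equation}
It is {\em inverse log-Monge\/} if the opposite inequalities hold.
\end{definition}

In the theory of total positivity~\cite{K68} these matrices are called reverse
regular and totally positive of order two, respectively. A positive matrix is
log-Monge if and only if its entrywise logarithm is a Monge matrix. Further
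examples are all nonnegative matrices of rank one and the {\em staircase
matrices}: 0-1 matrices in which the ones of each row form an interval whose two
end points are nonincreasing in the row index.

The arrays $f_{ij}+g_{ik}+h_{jk}$ that spoil Monge costs are exactly the arrays
that certify infeasibility of~\eqref{eq:p3tp} in Farkas' lemma. Our proof shows,
in effect, that for log-Monge margins only certificates built from Monge matrices
are needed. These can be handled by a corner rule.
\medskip

{\bf Organization of the paper.}
Section~\ref{sec:prel} introduces the octant inequalities and divides the
possible sign patterns of the margins into odd and even ones. In
Section~\ref{sec:hard} it is shown that each even pattern, for instance three
inverse log-Monge margins, is as hard as the general problem.

Section~\ref{sec:struct} contains the main result, Theorem~\ref{thm:main}. For
consistent log-Monge margins, and hence for all odd patterns, the octant
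inequalities characterize the existence of a real solution. The theorem also
identifies the cells that can be positive, and it carries over to reverse regular
probability distributions. In Section~\ref{sec:alg} the criterion is tested in
linear time. There we also obtain integer solutions for integer log-Monge margins
after scaling by any integer above a polynomial threshold. We do not decide
whether this scaling is needed, and we make no claim about minimizing costs.

\section{Preliminaries}\label{sec:prel}

\subsection{Basic facts about planar 3-dimensional transportation problems}

The margins are {\em consistent\/} if
$$
u_i:=\sum_j a_{ij}=\sum_k b_{ik},\qquad
v_j:=\sum_i a_{ij}=\sum_k d_{jk},\qquad
w_k:=\sum_i b_{ik}=\sum_j d_{jk}
$$
for all $i,j,k$. This is necessary for feasibility. The {\em total\/} of the
margins is $N=\sum_iu_i$, and we disregard the trivial instance with $N=0$. Set
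arguments denote sums, as in $u(I)=\sum_{i\in I}u_i$ and
$a(I,J)=\sum_{i\in I,j\in J}a_{ij}$, and a bar denotes the complement.

For consistent margins and $I\subseteq[n_1]$, $J\subseteq[n_2]$,
$K\subseteq[n_3]$ put
\begin{equation}\label{eq:S}
S(I,J,K)=N-u(I)-v(J)-w(K)+a(I,J)+b(I,K)+d(J,K).
\end{equation}
The identity
$\alpha\beta\gamma+(1-\alpha)(1-\beta)(1-\gamma)
=1-\alpha-\beta-\gamma+\alpha\beta+\alpha\gamma+\beta\gamma$
gives the following well known fact.

\begin{observation}\label{obs:S}
Every solution $x$ satisfies
$S(I,J,K)=x(I,J,K)+x(\bar I,\bar J,\bar K)$.
\end{observation}

So $S(I,J,K)\ge0$ is necessary for feasibility. These are conditions of the
Mor\'avek--Vlach type, and there are exponentially many of them. We single out
those that belong to initial segments, and write $S(r,s,t)$ for $S([r],[s],[t])$.

\begin{definition}
The {\em octant inequalities\/} are
\begin{equation}\label{eq:oct}
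S(r,s,t)\ge0\qquad\text{for } 0\le r\le n_1,\ 0\le s\le n_2,\ 0\le t\le n_3 .
\end{equation}
The {\em octants\/} of $(r,s,t)$ are the sets $[r]\times[s]\times[t]$ and
$\overline{[r]}\times\overline{[s]}\times\overline{[t]}$. The triple is
{\em tight\/} if $S(r,s,t)=0$. A cell $(i,j,k)$ is {\em free\/} if
$a_{ij}b_{ik}d_{jk}>0$ and the cell does not lie in an octant of a tight triple.
\end{definition}

By Observation~\ref{obs:S}, every solution vanishes outside the free cells. The
inequalities on the boundary hold automatically. For example,
\begin{equation}\label{eq:boundary}
S(r,s,0)=a(\overline{[r]},\overline{[s]}),\qquad S(r,s,n_3)=a([r],[s]).
\end{equation}

\subsection{Margins with Monge properties}

Let the {\em sign\/} of a log-Monge matrix be $-$ and that of an inverse
log-Monge matrix be $+$. (Matrices of rank one have both signs.) A {\em sign
pattern\/} prescribes a sign for each of the three margins. It is {\em odd\/} or
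{\em even\/} according to its number of minus signs. Reversing the order of one
index changes two of the three signs. Hence the four odd patterns are equivalent
to $(-,-,-)$, and the four even patterns are equivalent to $(+,+,+)$.

We need three standard facts. The first is a case of Karlin's composition
formula~\cite{K68}.

\begin{observation}\label{obs:lm}
\begin{itemize}
\item[(i)] If $M$ and $M'$ have signs, then the matrix product $MM'$ has the
product of these signs.
\item[(ii)] Let $M$ be log-Monge and fix $t$. Among the nonzero rows, the
fraction of the row sum that lies in the first $t$ columns is nondecreasing in
the row index. For inverse log-Monge matrices it is nonincreasing. The same holds
with rows and columns exchanged.
\item[(iii)] Let $M$ be log-Monge without zero rows and zero columns. If
$m_{ij}>0$ and $m_{i'j'}>0$, where $i\le i'$ and $j\le j'$, then all entries in
the rectangle $\{i,\ldots,i'\}\times\{j,\ldots,j'\}$ are positive.
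\end{itemize}
\end{observation}

\begin{proof}
Part (i) follows from the Cauchy--Binet formula. For (ii), sum
\eqref{eq:logmonge} over all $j\le t<j'$. In (iii) the four corners are positive
by~\eqref{eq:logmonge}, so it suffices to show that the support of each row and
each column is an interval. Let $m_{pj},m_{pj'}>0$ and $j<q<j'$, and choose $p'$
with $m_{p'q}>0$. If $p'>p$, then $0<m_{pj}m_{p'q}\le m_{pq}m_{p'j}$. If $p'<p$,
then $0<m_{p'q}m_{pj'}\le m_{p'j'}m_{pq}$. So $m_{pq}>0$ in every case. Columns
are symmetric.
\end{proof}

\begin{definition}
A nonnegative array $x$ is a {\em log-Monge array\/} if
$x_{c\wedge c'}\,x_{c\vee c'}\le x_c\,x_{c'}$ for all cells $c,c'$, where $\wedge$
and $\vee$ denote the componentwise minimum and maximum.
\end{definition}

If $F,G,H$ are log-Monge matrices, then $(F_{ij}G_{ik}H_{jk})$ is a log-Monge
array. Limits of log-Monge arrays are log-Monge.

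\section{Intractability results}\label{sec:hard}

We first show that the even patterns do not restrict the problem at all.

\begin{theorem}\label{thm:even}
Fix an even sign pattern. Every instance of the P3TP with consistent integer
margins can be transformed in polynomial time into an instance with consistent
integer margins of this pattern, such that the solutions of the new instance are
exactly the solutions of the old one, extended by fixed integers in the
additional cells.
\end{theorem}

\begin{proof}
It suffices to treat the pattern $(+,+,+)$.

{\em Step 1: making $A$ constant.} Let $\kappa$ be the largest entry of $A$. For
each $i\in[n_1]$ add a layer $k=n_3+i$ with
$$
d_{jk}=\kappa-a_{ij},\qquad b_{ik}=\sum_j(\kappa-a_{ij}),\qquad
b_{i'k}=0\quad\text{for } i'\ne i,
$$
and replace all entries of $A$ by $\kappa$. In the new layer, every solution has
$x_{ijk}=\kappa-a_{ij}$ in row $i$ and zeros elsewhere. So we may assume from now
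on that all entries of $A$ equal $\kappa$. Let $q$ be the number of layers.

{\em Step 2: adding a border.} Insert $q$ new values in front of the range of $i$
and in front of the range of $j$, so that the old indices increase by $q$. The
{\em border\/} is the set $\Omega$ of pairs $(i,j)$ with $\min(i,j)\le q$. Put
$\tau=\max(4,n_1,n_2)$ and
$$
e_{ij}=\bigl|\{(i',j')\in\Omega:\ i'\ge i,\ j'\ge j\}\bigr|,\qquad
a'_{ij}=\kappa\,\tau^{e_{ij}} .
$$
Outside the border we have $a'_{ij}=\kappa$. Let $y_{ijk}=a'_{ij}$ if
$(i,j)\in\Omega$ and $k=\min(i,j)$, and let $y_{ijk}=0$ otherwise. The new
margins are the margins of $y$ plus the shifted old margins. They are consistent
and have polynomial size. The first of them is $A'=(a'_{ij})$, and the second is
given by
$$
b'_{ik}=\begin{cases}
0&\text{if } i<k,\\
\sum_{j\ge i}a'_{ij}&\text{if } i=k,\\
a'_{ik}&\text{if } k<i\le q,\\
a'_{ik}+b_{i-q,k}&\text{if } i>q .
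\end{cases}
$$
The third margin $D'$ has the symmetric form.

Let us check the signs. For $i<i'$ and $j<j'$, the number
$e_{ij}+e_{i'j'}-e_{ij'}-e_{i'j}$ counts the border pairs in
$\{i,\ldots,i'-1\}\times\{j,\ldots,j'-1\}$. Hence $A'$ is inverse log-Monge, and
\begin{equation}\label{eq:steep}
a'_{ij}\,a'_{i'j'}\ge\tau\,a'_{ij'}\,a'_{i'j}\qquad\text{if }(i,j)\in\Omega .
\end{equation}
Next,
\begin{equation}\label{eq:two}
a'_{ik}\le b'_{ik}\le2a'_{ik}\qquad\text{whenever } k\le i .
\end{equation}
For $k=i$ this holds because $a'_{ij}$ drops by a factor of at least $\tau$ with
each step in $j$. For $i>q$ it holds because
$b_{i-q,k}\le n_2\kappa\le\tau\kappa\le a'_{ik}$. Now let $i<i'$ and $k<k'$. If
$k'>i$, then $b'_{ik'}=0$. Otherwise \eqref{eq:two} applies to all four entries,
and \eqref{eq:steep} gives
$b'_{ik}b'_{i'k'}\ge\frac{\tau}{4}\,b'_{ik'}b'_{i'k}$. In both cases the minor is
nonnegative. Thus $B'$ is inverse log-Monge, and by symmetry so is $D'$.

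Finally, let $x$ solve the new instance. We show by induction on
$\ell=1,\ldots,q$ that $x_{ijk}=y_{ijk}$ for all $k$ whenever $\min(i,j)=\ell$.
Let $i=\ell$ and $j\ge\ell$. For $k>\ell$ we have $x_{\ell jk}=0$, since
$b'_{\ell k}=0$. For $k<\ell$ the line sum $b'_{\ell k}=a'_{\ell k}$ is used up by
$x_{\ell kk}$, by induction, so again $x_{\ell jk}=0$. Therefore
$x_{\ell j\ell}=a'_{\ell j}$. The case $j=\ell$ is symmetric. So $x-y$ vanishes
over the border and solves the old instance. Conversely, adding $y$ to an old
solution gives a new one.
\end{proof}

De Loera and Onn~\cite{DO06} construct in polynomial time, for every polytope
$\{z\ge0:Ez=c\}$ with integer data, an instance of the P3TP that {\em
represents\/} it. This means that erasing some coordinates maps the solutions
bijectively onto the polytope, and the integer solutions onto its integer points.
Together with Theorem~\ref{thm:even} this gives the following.

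\begin{corollary}\label{cor:even}
For each even sign pattern, every such polytope is represented by an instance
with this pattern. For these instances, deciding real feasibility is as hard as
linear programming, and deciding integer feasibility is NP-complete.
\end{corollary}

\section{The structure of the solutions for log-Monge margins}\label{sec:struct}

The odd patterns behave in the opposite way.

\begin{theorem}\label{thm:main}
Let $A,B,D$ be consistent log-Monge margins. The P3TP has a real solution if and
only if the octant inequalities~\eqref{eq:oct} hold. In that case it has a
solution that is a log-Monge array and is positive exactly on the free cells.
\end{theorem}

Necessity is Observation~\ref{obs:S}. For sufficiency we may delete all indices
with $u_i=0$, $v_j=0$ or $w_k=0$. This changes neither the set of values of $S$
nor the free cells, and inserting zero planes into a log-Monge array keeps it
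log-Monge. So let all $u_i,v_j,w_k$ be positive.

The proof has three parts. First, the octant inequalities rule out all
certificates of infeasibility that are built from Monge matrices. Second, for
positive log-Monge margins, iterative proportional fitting never leaves the Monge
matrices, so it cannot detect infeasibility and has to produce a solution. Third,
zero entries are removed by smoothing.

\subsection{Octant inequalities and Monge certificates}

Say that consistent nonnegative margins have {\em property\/} (P) if
\begin{itemize}
\item[(P)] $S([r],[s],K)\ge0$ for all $r,s$ and all subsets $K\subseteq[n_3]$.
\end{itemize}
Put $\delta_k=\delta_k(r,s)=b([r],k)+d([s],k)-w_k$. Since
$\sum_k\delta_k=u([r])+v([s])-N$, formula \eqref{eq:S} becomes
\begin{equation}\label{eq:delta}
S([r],[s],K)=a([r],[s])-\sum_{k\notin K}\delta_k .
\end{equation}
We call a nonnegative array $y$ {\em removable\/} if subtracting its margins from
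$A,B,D$ leaves nonnegative margins with property (P).

\begin{lemma}\label{lem:P}
Let consistent log-Monge margins satisfy~\eqref{eq:oct}. For small $\eta>0$, the
array $y$ that equals $\eta$ on the free cells and $0$ elsewhere is removable.
\end{lemma}

\begin{proof}
Fix $r$ and $s$. By Observation~\ref{obs:lm}(ii), applied to the columns of $B$
and $D$, the ratio $\delta_k/w_k$ is nondecreasing in $k$. So there are
$t_1\le t_2$ such that $\delta_k$ is negative for $k\le t_1$, zero for
$t_1<k\le t_2$, and positive for $k>t_2$. By \eqref{eq:delta}, the sets that
minimize $S([r],[s],K)$ are those with $[t_1]\subseteq K\subseteq[t_2]$. The
minimum is $S(r,s,t_1)\ge0$, so the original margins have property (P).

Subtracting the margins of $y$ decreases $S([r],[s],K)$ by the sum of $y$ over
the sets $[r]\times[s]\times K$ and
$\overline{[r]}\times\overline{[s]}\times\bar K$. If $S([r],[s],K)>0$, it stays
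positive for small $\eta$. If $S([r],[s],K)=0$, then $K$ is a minimizer, and
$(r,s,t_1)$ and $(r,s,t_2)$ are tight. The first set lies in an octant of
$(r,s,t_2)$ and the second in an octant of $(r,s,t_1)$, so $y$ vanishes on both.
The margins stay nonnegative for small $\eta$, because free cells lie over
positive entries only.
\end{proof}

Write $\langle f,A\rangle=\sum_{i,j}f_{ij}a_{ij}$. The next lemma does not need
log-Monge margins. It combines Hoffman's corner rule~\cite{H63} with the familiar
device of applying a Fr\'echet bound in each layer, see~\cite{DKQ08,J97}.

\begin{lemma}\label{lem:cert}
Let consistent nonnegative margins $A,B,D$ have property {\rm(P)}. Let $f$ be a
Monge matrix, and let $g,h$ be matrices with $f_{ij}+g_{ik}+h_{jk}\le0$ for all
$i,j,k$. Then
$\langle f,A\rangle+\langle g,B\rangle+\langle h,D\rangle\le0$.
\end{lemma}

\begin{proof}
Fill each layer $k$ by the northeast corner rule. That is, cut $[0,w_k]$ into
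intervals of lengths $b_{1k},b_{2k},\ldots$ from left to right, and into
intervals of lengths $d_{1k},d_{2k},\ldots$ from right to left. Let $z_{ijk}$ be
the length of the intersection of the $i$-th interval of the first kind with the
$j$-th interval of the second kind. The array $z$ has margins $A^0,B,D$, where
$A^0$ has the same row and column sums as $A$. Moreover
$z([r],[s],k)=\max(0,\delta_k)$. Property (P) for $K=\{k:\delta_k\le0\}$ and
\eqref{eq:delta} yield
$$
\Delta_{rs}:=a([r],[s])-a^0([r],[s])\ge0 .
$$
As $\Delta_{rs}=0$ for $r=n_1$ and for $s=n_2$, summation by parts gives
$$
\langle f,A-A^0\rangle=\sum_{r<n_1}\sum_{s<n_2}\Delta_{rs}\,
(f_{rs}+f_{r+1,s+1}-f_{r,s+1}-f_{r+1,s})\le0 .
$$
Hence
$\langle f,A\rangle+\langle g,B\rangle+\langle h,D\rangle
\le\sum_{i,j,k}(f_{ij}+g_{ik}+h_{jk})\,z_{ijk}\le0$.
\end{proof}

\subsection{Positive margins}

Iterative proportional fitting goes back to Deming and Stephan~\cite{DS40}, and
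its analysis by relative entropy is classical, see Csisz\'ar~\cite{C75}. That
analysis assumes that a solution exists. Here the Monge property takes the place
of this assumption. Put $n=n_1n_2n_3$.

\begin{proposition}\label{prop:ipf}
Let $A,B,D$ be consistent log-Monge margins with positive entries and total
$N=1$, and suppose that $y$ is a removable array. Then the P3TP has a solution
$x$ that is a log-Monge array and satisfies $x_c\ge n^{-1/y_c}$ for all cells $c$
with $y_c>0$.
\end{proposition}

\begin{proof}
We maintain positive matrices $F,G,H$ and the array
$x_{ijk}=F_{ij}G_{ik}H_{jk}$. Initially $F_{ij}=1/n$ and $G_{ik}=H_{jk}=1$. Then
we repeat the three updates
\begin{equation}\label{eq:ipf}
F_{ij}\leftarrow\frac{a_{ij}}{\sum_kG_{ik}H_{jk}},\qquad
G_{ik}\leftarrow\frac{b_{ik}}{\sum_jF_{ij}H_{jk}},\qquad
H_{jk}\leftarrow\frac{d_{jk}}{\sum_iF_{ij}G_{ik}}
\end{equation}
in cyclic order. Each update makes one margin of $x$ correct. So the entries of
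$x$ always sum to $1$, and $\log x_c\le0$ for all $c$.

The key point is that $F,G,H$ remain log-Monge. This is true initially. Each
denominator in \eqref{eq:ipf} is a matrix product of two log-Monge matrices, and
so it is inverse log-Monge by Observation~\ref{obs:lm}(i). The entrywise quotient
of a log-Monge matrix by a positive inverse log-Monge matrix is log-Monge.

Consider, with entrywise logarithms,
$$
\Phi=\langle\log F,A\rangle+\langle\log G,B\rangle+\langle\log H,D\rangle .
$$
Split $A,B,D$ into the margins of $y$ and the remaining margins. The former
contribute $\sum_cy_c\log x_c$ to $\Phi$. The latter have property (P), and
$\log F$ is a Monge matrix, so by Lemma~\ref{lem:cert} they contribute at most
$0$. Thus at all times
\begin{equation}\label{eq:phi}
\Phi\le\sum_cy_c\log x_c\le0 .
\end{equation}

Consider an update of $F$, and let $\tilde a_{ij}=\sum_kx_{ijk}$ just before it.
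The update multiplies $F_{ij}$ by $a_{ij}/\tilde a_{ij}$. It moves $x$ by the
$\ell_1$-distance $\sigma=\sum_{i,j}|a_{ij}-\tilde a_{ij}|$, and by Pinsker's
inequality it increases $\Phi$ by
$$
\sum_{i,j}a_{ij}\log\frac{a_{ij}}{\tilde a_{ij}}\ge\frac{\sigma^2}{2}.
$$
The same holds for the other two updates. Since $\Phi$ is bounded above, the
distance between consecutive arrays tends to $0$. Among any three consecutive
arrays, each margin is correct at least once. Hence every limit point of the
bounded sequence of arrays is a solution, and it is a log-Monge array.

Finally, $\Phi$ starts at $-\log n$ and never decreases. All terms of the sum in
\eqref{eq:phi} are nonpositive, so $y_c\log x_c\ge-\log n$ throughout. This bound
passes to the limit.
\end{proof}

For an even pattern the invariant breaks down. With three plus signs, for
instance, numerator and denominator in \eqref{eq:ipf} would have the same sign,
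and their quotient would in general have none.

\subsection{Margins with zero entries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume \eqref{eq:oct}, scale the margins so that $N=1$, and let $y$ be the
removable array from Lemma~\ref{lem:P}. For $0<\varepsilon<1$ and $\nu=1,2,3$,
let $Q_\nu$ be the $n_\nu\times n_\nu$ matrix obtained from
$(\varepsilon^{(p-p')^2})_{p,p'}$ by scaling each row to sum $1$. It is positive
and inverse log-Monge, and it tends to the identity matrix as $\varepsilon\to0$.
To {\em smooth\/} an array or a triple of margins, we apply these matrices along
the three axes:
\begin{gather*}
A^\varepsilon=Q_1^{T}AQ_2,\qquad B^\varepsilon=Q_1^{T}BQ_3,\qquad
D^\varepsilon=Q_2^{T}DQ_3,\\
y^\varepsilon_{i'j'k'}=\sum_{i,j,k}y_{ijk}\,(Q_1)_{ii'}(Q_2)_{jj'}(Q_3)_{kk'} .
\end{gather*}
The margins $A^\varepsilon,B^\varepsilon,D^\varepsilon$ are positive and
consistent and have total $1$. They are log-Monge by
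Observation~\ref{obs:lm}(i). The margins of $y^\varepsilon$ are the smoothed
margins of $y$.

Smoothing preserves property (P), for any consistent margins. To see this, extend
\eqref{eq:S} from indicator vectors to real vectors by
$$
S(\alpha,\beta,\gamma)=N-u^T\alpha-v^T\beta-w^T\gamma
+\alpha^TA\beta+\alpha^TB\gamma+\beta^TD\gamma .
$$
This function is affine in each of its three arguments, and for the smoothed
margins it becomes $S(Q_1\alpha,Q_2\beta,Q_3\gamma)$. Let $\alpha,\beta,\gamma$
be the indicator vectors of $[r],[s],K$. The entries of $Q_1\alpha$ lie in
$[0,1]$ and are nonincreasing by Observation~\ref{obs:lm}(ii). So $Q_1\alpha$ is
a convex combination of indicator vectors of initial segments, and the same is
true of $Q_2\beta$. The vector $Q_3\gamma$ is a convex combination of indicator
vectors of subsets. Hence $S(Q_1\alpha,Q_2\beta,Q_3\gamma)$ is a convex
combination of values $S([r'],[s'],K')$, which are nonnegative under (P).

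Applied to the margins that remain after subtracting those of $y$, this shows
that $y^\varepsilon$ is removable from
$A^\varepsilon,B^\varepsilon,D^\varepsilon$. Proposition~\ref{prop:ipf} yields a
log-Monge solution $x^\varepsilon$ of the smoothed instance with
$x^\varepsilon_c\ge n^{-1/y^\varepsilon_c}$ whenever $y^\varepsilon_c>0$. Let $x$
be a limit point for $\varepsilon\to0$. It is a log-Monge array with margins
$A,B,D$. On each free cell $y_c^\varepsilon\to\eta$, so $x_c\ge n^{-1/\eta}>0$.
Like every solution, $x$ vanishes on the other cells.
\end{proof}

\subsection{Compatibility of bivariate distributions}

Theorem~\ref{thm:main} does not depend on the size of the array, so it passes to
the continuous case. A probability measure $P$ on $\mathbb R^2$ is {\em reverse
regular\/} if
$$
P(I\times J)\,P(I'\times J')\le P(I\times J')\,P(I'\times J)
$$
for all intervals such that $I$ lies to the left of $I'$ and $J$ lies to the left
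of $J'$. This holds if $P$ has a density that satisfies~\eqref{eq:logmonge}, as a
normal density with nonpositive correlation does.

\begin{corollary}\label{cor:prob}
Let $F_{12},F_{13},F_{23}$ be the distribution functions of three reverse regular
probability measures on $\mathbb R^2$, where $F_{\mu\nu}$ has the univariate
marginals $F_\mu$ and $F_\nu$. They are the bivariate marginals of a probability
measure on $\mathbb R^3$ if and only if, for all real $r,s,t$,
$$
1-F_1(r)-F_2(s)-F_3(t)+F_{12}(r,s)+F_{13}(r,t)+F_{23}(s,t)\ge0 .
$$
\end{corollary}

\begin{proof}
Necessity follows as in Observation~\ref{obs:S}. For sufficiency, cut $\mathbb R$
at the multiples of $1/m$ in $[-m,m]$, and assign each cut point to the interval
on its left. The probabilities of the resulting rectangles form consistent
log-Monge margins that satisfy \eqref{eq:oct}. Let $x$ be a solution. Spread the
mass $x_{ijk}$ over the corresponding box according to the product of the three
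conditional univariate distributions. The resulting measures have the univariate
marginals $F_1,F_2,F_3$, so a subsequence converges weakly as $m\to\infty$. Their
bivariate marginals agree with the given ones on all rectangles of the $m$-th
grid, and so they converge weakly to the given ones. The limit is the desired
measure.
\end{proof}

The necessity of this inequality is classical. It says that the usual lower bound
for a trivariate distribution function with given bivariate marginals does not
exceed the usual upper bound~\cite{J97}.

\section{A linear time test and integer solutions}\label{sec:alg}

The number of octant inequalities exceeds the number of entries of the margins.
They can nevertheless be tested in linear time, by another use of the Monge
property.

\begin{corollary}\label{cor:linear}
For margins that are known to have a given odd sign pattern, the existence of a
real solution can be decided with $O(n_1n_2+n_1n_3+n_2n_3)$ arithmetic operations
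and comparisons.
\end{corollary}

\begin{proof}
Reverse an index if necessary, so that all margins are log-Monge. Check
consistency and compute the prefix sums of $u,v,w,A,B,D$. Afterwards each value
$S(r,s,t)$ is available in constant time. For fixed $t$, the matrix
$(S(r,s,t))_{r,s}$ has the mixed differences $a_{r+1,s+1}\ge0$, so reversing its
columns makes it a Monge matrix. Its minimum can be found with $O(n_1+n_2)$
evaluations by the matrix searching algorithm of Aggarwal et al.~\cite{AK87}. Do
this for each $t$ and apply Theorem~\ref{thm:main}.
\end{proof}

We turn to integer solutions. For even patterns, large multiples of a feasible
instance need not have any. Indeed, apply Corollary~\ref{cor:even} to the single
point $\{z\ge0:2z=1\}$. The resulting instance is feasible, but no odd multiple
of its margins has an integer solution. For odd patterns this cannot happen.

\begin{theorem}\label{thm:int}
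Let $A,B,D$ be consistent integer log-Monge margins with total $N$, and let
$\lambda\ge4N^8$ be an integer. The margins $\lambda A,\lambda B,\lambda D$ have
an integer solution if and only if $A,B,D$ satisfy the octant inequalities.
\end{theorem}

\begin{proof}
Necessity is clear. For sufficiency, delete the zero planes as before, so that
$n_1,n_2,n_3\le N$. Let $x$ be the log-Monge solution from
Theorem~\ref{thm:main}. Call a pair $(r,s)$ with $1\le r<n_1$ and $1\le s<n_2$
{\em loose\/} if no triple $(r,s,t)$ is tight. Then $S(r,s,t)\ge1$ for all $t$.

\smallskip
{\em Claim.} For every loose pair $(r,s)$ there is a layer $k$ such that
$x_{ijk}\ge N^{-5}$ for all four pairs $(i,j)\in\{r,r+1\}\times\{s,s+1\}$.
\smallskip

By \eqref{eq:boundary} and Observation~\ref{obs:lm}(iii), the entries $a_{rs}$
and $a_{r+1,s+1}$ are positive, hence at least $1$. For $a_{ij}>0$ put
$\pi_{ij}(t)=x(i,j,[t])/a_{ij}$. If $i\le i'$ and $j\le j'$, the matrix with the
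two rows $(x_{ijk})_k$ and $(x_{i'j'k})_k$ is log-Monge, because $x$ is a
log-Monge array. So $\pi_{ij}(t)\le\pi_{i'j'}(t)$ by
Observation~\ref{obs:lm}(ii), whenever both are defined. Observation~\ref{obs:S}
now gives, for all $t$,
\begin{equation}\label{eq:overlap}
1\le S(r,s,t)\le N\bigl(\pi_{rs}(t)+1-\pi_{r+1,s+1}(t)\bigr).
\end{equation}
Let $p_k=x_{rsk}/a_{rs}$ and $p'_k=x_{r+1,s+1,k}/a_{r+1,s+1}$. Since
$p_kp'_{k'}\le p_{k'}p'_k$ for $k<k'$, an index with $p_k>p'_k$ cannot precede an
index with $p_{k'}<p'_{k'}$. So there is a $t$ such that $p_k\le p'_k$ for
$k\le t$ and $p_k\ge p'_k$ for $k>t$. For this $t$, inequality
\eqref{eq:overlap} says that $\sum_k\min(p_k,p'_k)\ge1/N$. Hence for some $k$
both $x_{rsk}$ and $x_{r+1,s+1,k}$ are at least $N^{-2}$. Then
$x_{r,s+1,k}\,x_{r+1,s,k}\ge N^{-4}$ by the log-Monge property. Both factors are
at most $N$, and the claim follows.

Each layer of $\lambda x$ has integer row and column sums. By total
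unimodularity, its entries can be rounded up or down without changing these sums.
This gives an integer array $z\ge0$ with margins $A',\lambda B,\lambda D$, which
vanishes wherever $x$ does. The errors
$$
\Delta_{rs}=\lambda a([r],[s])-a'([r],[s])
$$
are integers with $|\Delta_{rs}|\le n_1n_2n_3\le N^3$, and they vanish for
$r=n_1$ and for $s=n_2$. By Observation~\ref{obs:S}, the sum of $z$ over the two
octants of $(r,s,t)$ equals $\lambda S(r,s,t)-\Delta_{rs}$. If $(r,s,t)$ is
tight, $z$ vanishes on these octants, and so $\Delta_{rs}=0$. Thus errors occur
only at loose pairs.

For each loose pair $(r,s)$ take the layer $k$ from the claim. Add $\Delta_{rs}$
to $z_{rsk}$ and $z_{r+1,s+1,k}$, and subtract it from $z_{r,s+1,k}$ and
$z_{r+1,s,k}$. This removes the error at $(r,s)$, and it affects neither the
other errors nor the margins $\lambda B$ and $\lambda D$. An entry that is changed
starts from a value of at least $\lfloor\lambda N^{-5}\rfloor\ge4N^3$. It is
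changed at most four times, each time by at most $N^3$, so it remains
nonnegative. In the end all errors vanish, which means that the first margin is
$\lambda A$.
\end{proof}

This yields a well solvable case of planar assignment with 0-1 margins in which
all three index ranges are unbounded. The {\em $m$-fold blow-up\/} of an instance
replaces every index by $m$ copies, so that each entry of a margin becomes a
constant $m\times m$ block. The proof uses the splitting argument behind Hilton's
theorem on outline Latin squares~\cite{H80}.

\begin{corollary}\label{cor:blowup}
Let $A,B,D$ be consistent staircase matrices with $N$ ones each, and let
$m\ge2N^4$. The $m$-fold blow-up has a 0-1 solution if and only if $A,B,D$
satisfy the octant inequalities.
\end{corollary}

\begin{proof}
Summing a solution of the blow-up over the copies gives a solution for
$m^2A,m^2B,m^2D$, which proves necessity. Conversely, Theorem~\ref{thm:int} gives
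an integer solution for these margins. A nonnegative integer matrix whose row and
column sums are divisible by $m$ is a sum of $m$ nonnegative integer matrices,
each with one $m$-th of these sums. (This follows from K\"onig's edge colouring
theorem.) Split each plane with fixed $i$ in this way, then each plane with fixed
$j$, and then each plane with fixed $k$. Every margin is divided by $m$ exactly
twice. The result is an integer solution of the blow-up, and its entries are at
most $1$.
\end{proof}

We have not tried to optimize the threshold in Theorem~\ref{thm:int}. We know of
no consistent integer log-Monge margins that satisfy the octant inequalities and
have no integer solution, but our proof does not exclude them.

\begin{thebibliography}{99}

\bibitem{AK87}
A.~Aggarwal, M.~M. Klawe, S.~Moran, P.~Shor and R.~Wilber,
Geometric applications of a matrix-searching algorithm,
{\em Algorithmica} 2 (1987), 195--208.

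\bibitem{AB23}
R.~Aharoni, E.~Berger, H.~Guo and D.~Kotlar,
2-covers of wide Young diagrams, arXiv:2311.17670.

\bibitem{AKW25}
J.~Allsop, D.~Kotlar and I.~Wanless,
Outline rectangles, allocations, and Latin Young diagrams, arXiv:2511.10548.

\bibitem{BB95}
W.~W. Bein, P.~Brucker, J.~K. Park and P.~K. Pathak,
A Monge property for the $d$-dimensional transportation problem,
{\em Discrete Appl. Math.} 58 (1995), 97--109.

\bibitem{BKR96}
R.~E. Burkard, B.~Klinz and R.~Rudolf,
Perspectives of Monge properties in optimization,
{\em Discrete Appl. Math.} 70 (1996), 95--161.

\bibitem{CF03}
T.~Y. Chow, C.~K. Fan, M.~X. Goemans and J.~Vondr\'ak,
Wide partitions, Latin tableaux, and Rota's basis conjecture,
{\em Adv. Appl. Math.} 31 (2003), 334--358.

\bibitem{CT24}
T.~Y. Chow and M.~G. Tiefenbruck,
The Latin tableau conjecture, arXiv:2408.04086.

\bibitem{C75}
I.~Csisz\'ar,
$I$-divergence geometry of probability distributions and minimization problems,
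{\em Ann. Probab.} 3 (1975), 146--158.

\bibitem{CKW14}
A.~\'Custi\'c, B.~Klinz and G.~J. Woeginger,
Planar 3-dimensional assignment problems with Monge-like cost arrays,
arXiv:1405.5210.

\bibitem{DO06}
J.~A. De Loera and S.~Onn,
All linear and integer programs are slim 3-way transportation programs,
{\em SIAM J. Optim.} 17 (2006), 806--821.

\bibitem{DS40}
W.~E. Deming and F.~F. Stephan,
On a least squares adjustment of a sampled frequency table when the expected
marginal totals are known,
{\em Ann. Math. Statist.} 11 (1940), 427--444.

\bibitem{DKQ08}
F.~Durante, E.~P. Klement and J.~J. Quesada-Molina,
Bounds for trivariate copulas with given bivariate marginals,
{\em J. Inequal. Appl.} (2008), Article 161537.

\bibitem{GKZ20}
N.~A. Gladkov, A.~V. Kolesnikov and A.~P. Zimin,
The multistochastic Monge--Kantorovich problem, arXiv:2008.07926.

\bibitem{H80}
A.~J.~W. Hilton,
The reconstruction of Latin squares with applications to school timetabling and
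to experimental design,
{\em Math. Programming Stud.} 13 (1980), 68--77.

\bibitem{H63}
A.~J. Hoffman,
On simple linear programming problems,
in {\em Convexity}, Proc. Sympos. Pure Math. 7, AMS, 1963, 317--327.

\bibitem{IJ94}
R.~W. Irving and M.~R. Jerrum,
Three-dimensional statistical data security problems,
{\em SIAM J. Comput.} 23 (1994), 170--184.

\bibitem{J97}
H.~Joe,
{\em Multivariate Models and Dependence Concepts}, Chapman \& Hall, 1997.

\bibitem{K68}
S.~Karlin,
{\em Total Positivity}, Vol.~I, Stanford University Press, 1968.

\bibitem{MV67}
J.~Mor\'avek and M.~Vlach,
On the necessary conditions for the existence of the solution of the multi-index
transportation problem,
{\em Oper. Res.} 15 (1967), 542--545.

\bibitem{V86}
M.~Vlach,
Conditions for the existence of solutions of the three-dimensional planar
transportation problem,
{\em Discrete Appl. Math.} 13 (1986), 61--78.

\end{thebibliography}

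\end{document}
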